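# The Oracle Complexity of Porous-Medium Free Energy Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein proximal gradient algorithm minimizes strongly convex free energies at a linear rate, but each iteration is an infinite-dimensional problem. We determine the cost of drawing one sample from the minimizer, as a function of the total variation error $\varepsilon$. The energy is the sum of a smooth strongly convex potential, a smooth convex interaction, and the entropy $\frac1m\int\mu^m$, for a fixed $m>1$. In a real-arithmetic oracle model, we give a sampler with expected cost $\varepsilon^{-(m-2)_+/m}$ and worst-case cost $\varepsilon^{-2(m-1)/m}$. These bounds hold up to a polynomial in the dimension, the condition number and $\log(1/\varepsilon)$, whose degree depends on $m$. We prove that both exponents are optimal, already without interaction and in dimension $O(\log(1/\varepsilon))$. Hence an expected cost polynomial in the dimension, the condition number and $\log(1/\varepsilon)$ is achievable if and only if $m\le2$. The same threshold holds in Wasserstein distance.

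## 1 Introduction

Many distributions in machine learning and physics are specified as minimizers of an energy, and what one needs from them is a sample. Salim, Korba and Luise [18] studied energies made of a smooth strongly convex potential and a term that is convex along generalized geodesics. They proved that the forward-backward scheme of [21] converges linearly. Their rate counts evaluations of the JKO (Wasserstein proximal) operator, whose implementation they leave open. We ask whether any algorithm attains such a rate once all operations are counted.

We consider, for $m>1$, the solution $\mu_\star$ of
$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}\mathcal G(\mu):=\int V\,d\mu+\frac12\iint K(x,y)\,d\mu(x)\,d\mu(y)+\frac1m\int\mu(x)^m\,dx,\tag{1}$$
where $V$ is smooth and strongly convex, $K$ is smooth and convex, and both are accessed through an oracle.

**Motivation for Problem (1).** Higher-order entropies and interaction energies are the main examples of [18] beyond the Kullback–Leibler divergence. The gradient flow of (1) is an aggregation equation with porous-medium diffusion [4]. Its equilibrium is
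$$\mu_\star=(s_\star)_+^p,\qquad s_\star=c_\star-V-\int K(\cdot,y)\,d\mu_\star(y),\qquad p=\frac1{m-1}.\tag{2}$$
This density is log-concave, but the oracle does not provide it, even up to a factor. The unknown constant $c_\star$ moves the support, and the last term of $s_\star$ is an integral against the unknown.

**Related works.** The scheme of [18] has been extended to inexact steps [7] and accelerated [20]. These results also count proximal steps.

For the Boltzmann entropy without interaction, log-concave samplers have cost polylogarithmic in $1/\varepsilon$ [14], even with light-tailed stochastic oracles [5]. With interaction, particle methods have cost polynomial in $1/\varepsilon$ [13], and their bias can be reduced [19, 22]. For (1) with $K=0$, one can locate $c_\star$ by log-concave integration [12, 14], at a cost of order $\varepsilon^{-2}$. We know of no better published bound for (1), and of no published lower bound.

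Several of our tools are classical:

- Unbiased evaluation of analytic functions comes from Bernoulli factories, where smoothness is known to govern the simulation cost [10, 16].
- We use randomized multilevel sums [17], in a recursion reminiscent of multilevel Picard iterations [8].
- We refine adaptively near a singularity, as in nested simulation [9].
- Our initialization is the fictitious play of [6], with a different entropy.
- Our hard instances are random bumps, as in [3].

**Contributions.** Under assumptions A1–A3 below, we obtain the following costs for total variation error $\varepsilon$, up to a polynomial in $d$, the condition number and $\log(1/\varepsilon)$.

| | Expected cost | Worst-case cost |
|---|---|---|
| $1<m\le2$ | $1$ | $\varepsilon^{-2(m-1)/m}$ |
| $m>2$ | $\varepsilon^{-(m-2)/m}$ | $\varepsilon^{-2(m-1)/m}$ |

One algorithm achieves both columns, without a weak interaction condition (Theorem 11). It does not compute JKO steps. Theorem 13 shows that none of the exponents can be lowered.

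The exponents can be guessed as follows. The layer $\{0<s_\star<t\}$ has mass about $t^{1+p}$, and resolving it takes about $t^{-2}$ queries. The sum of $t^{p-1}$ over dyadic $t\ge\varepsilon^{1/(1+p)}$ is at most logarithmic exactly when $p\ge1$. The same value $p=1$ separates regular from singular location problems in statistics [11]. The difficulty is that $s_\star$ solves a nonlinear equation, so its estimator must use itself as a subroutine.

Section 2 collects preliminaries and Section 3 describes the algorithm. Section 4 analyzes it, and Section 5 gives the lower bounds. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notations

We identify a measure with its density, and the last term of (1) is $+\infty$ if there is none. We write $\|\cdot\|_1$ for the total variation norm and $a_\pm=\max(\pm a,0)$. For a signed measure $e$, let $Ke=\int K(\cdot,y)\,de(y)$ and $K[e]=\int Ke\,de$.

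Let $\kappa\ge1$ be the condition number of Section 3. Let $\Omega$ be the closed centered ball of radius $R=6\kappa^2d$. Supremum norms are taken on $\Omega$, and $\|e\|_K=\sup_\Omega(|Ke|+|\nabla Ke|)$.

Constants $C,c>0$ depend only on $m$. Set $\ell=\lceil\log^2(d\kappa/\varepsilon)\rceil$. The letter $\Lambda$ denotes a quantity $C(d\kappa\ell)^C$, which may change from line to line. A quantity is *negligible* if it is at most $e^{-\ell}(d\kappa/\varepsilon)^C$. For $\varepsilon$ small enough, it is then below any prescribed power of $\varepsilon/(d\kappa)$.

The *cost* of an algorithm counts oracle queries, real arithmetic operations, elementary functions and uniform random numbers. A query returns the value and gradient of $V$ or $K$ at one point.

### 2.2 Optimal transport and log-concave sampling

We use two known results.

**Theorem 1** ([15], [1, Section 9.3]). *Along $W_2$-geodesics, $\int V\,d\mu$ is 1-strongly convex if $V$ is, and $K[\mu]$ is convex if $K$ is. Let $H$ be convex and superlinear with $H(0)=0$, and let $P(r)=rH'(r)-H(r)$. If $rP'(r)\ge(1-1/d)P(r)$, then $\int H(\mu)$ is convex along geodesics.*

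**Theorem 2** ([14]; see also [2, 12]). *Let $f$ be concave and $A$-Lipschitz on $\Omega$, with $|f|\le A$ and $A\ge1$. One can sample from the density proportional to $e^f$ on $\Omega$, with total variation error $\zeta$, using a number of operations and evaluations of $f$ polynomial in $d,R,A$ and $\log(1/\zeta)$.*

### 2.3 Unbiased estimates

A real random variable $Y$ is an *$r$-estimate* of $y$ if $\mathbb EY=y$ and $|Y-y|\le r$ almost surely. It is an $r$-estimate *with defect $\zeta$* if it can be coupled to agree with an $r$-estimate with probability at least $1-\zeta$.

Suppose that we replace some subroutine calls in a procedure by exact estimates. Coupling the two runs until they first disagree shows that the law of the run changes by at most the expected sum of the defects of these calls. We call this the *replacement principle*.

**Lemma 3.**

*(a) Suppose $|\mathbb EY-y|\le\beta$, $\mathbb E(Y-y)^2\le\sigma^2$ and $\mathbb P(|Y-y|>r)\le\delta$. Then $Y$ is an $r$-estimate of $y$ with defect $\delta+(\beta+\sigma\sqrt\delta)/r$.*

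*(b) Let $f$ be as in Theorem 2, $Z=\int_\Omega e^f$ and $\eta\in(0,1)$. An $\eta Z$-estimate of $Z$ with defect $e^{-\ell}$ can be computed with $\mathrm{poly}(\Lambda A/\eta)$ operations and evaluations of $f$.*

## 3 The multilevel sampling scheme

We make the following assumptions.

- **A1.** $V$ is 1-strongly convex and $\nabla V$ is $\kappa$-Lipschitz.
- **A2.** $K$ is symmetric and convex on $\mathbb R^d\times\mathbb R^d$, and $\nabla K$ is $\kappa$-Lipschitz.
- **A3.** $V(0)=K(0,0)=0$ and $|\nabla V(0)|,|\nabla K(0,0)|\le\kappa$.

Any other strong convexity constant, and any other positive coefficient of the entropy, reduce to these by dilating space and rescaling $\mathcal G$. A3 fixes the origin. The functional $\mathcal G$ is lower semicontinuous and strongly geodesically convex, so $\mu_\star$ exists and is unique [1, Lemma 2.4.8]. On $\Omega$, the functions $V,K$ and their gradients are bounded by $\Lambda$.

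### 3.1 Smoothing the free boundary

For $t>0$, let
$$g_t(s)=\big(t\log(1+e^{s/t})\big)^p,\qquad H_t(r)=\int_0^rg_t^{-1}.$$
Let $\mathcal G_t$ be the functional (1) on $\mathcal P(\Omega)$, with its last term replaced by $\int_\Omega H_t(\mu)$. For $\mu\in\mathcal P(\Omega)$, define a density on $\Omega$ by
$$\Phi_t(\mu)=g_t\big(c_t(\mu)-V-K\mu\big),$$
where the constant $c_t(\mu)$ makes the mass equal to one. Let $\mu^t$ be the minimizer of $\mathcal G_t$, and let $s^t=c_t(\mu^t)-V-K\mu^t$. We will see that $\mu^t=g_t(s^t)$.

We use scales $t_j=2^{1-j}t_1$ for $1\le j\le J$, and write $\mu_j=\mu^{t_j}$, $s_j=s^{t_j}$.

**Pilot.** With $\tau=1/(4\kappa)$, iterate
$$\rho_0=\hat\Phi_{t_1}(\delta_0),\qquad\rho_{k+1}=(1-\tau)\rho_k+\tau\hat\Phi_{t_1}(\rho_k),\tag{3}$$
where $\hat\Phi_{t_1}$ is an empirical approximation of $\Phi_{t_1}$. Call the last iterate $\mu_0$, compute an approximation $\hat c$ of $c_{t_1}(\mu_0)$, and set $s_0=\hat c-V-K\mu_0$. This function can be evaluated exactly. It defines a log-concave proposal $q$ on $\Omega$:
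$$Q=e^{-16d(s_0)_-},\qquad Z=\int_\Omega Q,\qquad q=Q/Z.$$

**Increments.** For $j\ge1$, let $e_j=s_j-s_{j-1}$ and $s_{j,u}=s_{j-1}+ue_j$. Define measures on $\Omega$ by
$$w_j=\int_0^1g_{t_j}'(s_{j,u})\,du,\qquad\nu_j=g_{t_j}(s_{j-1})-\mu_{j-1}.$$
For $j\ge2$, we have $\nu_j=(g_{t_j}-g_{2t_j})(s_{j-1})$. The measure $\mu_j-\mu_{j-1}=e_jw_j+\nu_j$ has mass zero, and $e_j+K(\mu_j-\mu_{j-1})$ is constant. Hence $e_j$ is a fixed point of the affine map
$$T_jf=-h+\frac{\int h\,dw_j-\nu_j(\Omega)}{w_j(\Omega)},\qquad h=K(fw_j+\nu_j).\tag{4}$$

### 3.2 The algorithm

Let $B=20(1+p)$. All calls use fresh randomness. The parameters are fixed in the analysis.

**Value$(j,u,x,v)$** estimates $s_{j,u}(x)$ with tolerance $v$. For $i\le j$, draw a Poisson variable $N_i$ of mean
$$\lambda_i(v)=\Lambda_2\left(t_i^{1+p}/v+t_i^{2+2p}/v^2\right).$$
Let $S_i$ be the sum of $N_i$ calls to Increment$(i,x)$, divided by $\lambda_i(v)$. Return $s_0(x)+\sum_{i<j}S_i+uS_j$.

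**Taylor$(F,j,u,x)$** estimates $F(s_{j,u}(x))$. For $v=1,\frac12,\frac14,\dots$, set $a=\text{Value}(j,u,x,v)$. Stop this search at the first $v$ such that $|a|\ge Bv$ or $v\le t_j/B$. Obtain $Y_1,\dots,Y_\ell$ from $\ell$ more calls with the final $v$, and return
$$\hat F=\sum_{k=0}^\ell\frac{F^{(k)}(a)}{k!}\prod_{i=1}^k(Y_i-a).$$

**Measure$(F,j,u)$** draws $X_1,\dots,X_N$ from $q$ and an estimate $\hat Z$ of $Z$. It returns
$$\frac{\hat Z}N\sum_{k=1}^N\frac{\text{Taylor}(F,j,u,X_k)}{Q(X_k)}\,\delta_{X_k}.$$
We use it in three ways.

- To estimate $w_j$, take $F=g'_{t_j}$ and draw $u$ uniformly in $[0,1]$ at each point.
- To estimate $\nu_j$ for $j\ge2$, take $F=g_{t_j}-g_{2t_j}$ and $u=0$.
- To estimate $\nu_1$, replace the Taylor call by the known value $g_{t_1}(s_0(X_k))$, and subtract $\mu_0$ from the result.

**Increment$(j,x)$** estimates $e_j(x)$. Set $f_0=0$ and $f_{k+1}=(1-\gamma)f_k+\gamma\hat Tf_k$, and return $f_n(x)$. Here
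$$\hat Tf=-\hat h+\hat r\left(\int\hat h\,d\hat w'-\hat\nu(\Omega)\right),\qquad\hat h=K(f\hat w+\hat\nu).$$
At every step, $\hat w,\hat w'$ and $\hat\nu$ are new independent estimates of $w_j,w_j$ and $\nu_j$. The factor $\hat r$ is built from the masses $y_0,\dots,y_\ell$ of further independent estimates of $w_j$:
$$\hat r=y_0^{-1}\sum_{k=0}^\ell\prod_{i=1}^k(1-y_i/y_0).$$
For each $v$, the procedure has a quota of $\Lambda v/t_j$ calls to Value with tolerance $v$, not counting those made by its descendants. It stops and returns $0$ if it would exceed a quota or divide by zero.

**Sampler.** Run the pilot, then at most $\Lambda$ trials. In each trial, draw $X\sim q$ and $U$ uniform in $[0,1]$, and run Taylor$(z\mapsto z^p,J,1,X)$ with two changes:

1. Before using a tolerance $v<1$, reject if $U>4(3Bv)^p$.
2. When the search stops, reject unless $a\ge Bv$.

Accept $X$ if $U\le\hat F/(\Gamma Q(X))$, where $\Gamma=4(2\kappa d+2)^p$. Output the first accepted point. Output $0$ if there is none, or if the total cost reaches $\Lambda t_J^{-2}$.

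## 4 Non asymptotic analysis

Throughout this section, A1–A3 hold and $\varepsilon$ is smaller than a constant depending on $m$. All scales lie in $[e^{-\ell},t_1]$, and $J\le\ell$.

We require $t_1\le1/\Lambda$, for a $\Lambda$ that is enlarged finitely many times. **Until Proposition 10, no $\Lambda$ depends on $t_1$.** There we fix $t_1=1/\Lambda$, and at the end we choose $t_J\ge\varepsilon/\Lambda$. These choices satisfy the conditions above, and powers of $1/t_J$ preserve negligibility.

### 4.1 Identification of the minimizer and its boundary layer

Let $Q_\star=e^{-16d(s_\star)_-}$.

**Lemma 4.** *The minimizer has the form (2) and is supported in $\Omega$. Moreover, $1/8\le\max s_\star\le2\kappa d$, the set $\{s_\star\ge1/(16d)\}$ has volume at least $1/\Lambda$, and*
$$\frac1\Lambda\le\int_\Omega Q_\star\le\Lambda,\qquad\int_{\{|s_\star|\le a\}}Q_\star\le\Lambda a\quad\text{for all }a>0.$$

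For $x\in\Omega$, define
$$\varrho_t(x)=|s_\star(x)|+t,\qquad\omega_t=Q_\star/\varrho_t,\qquad D_t(x)=\{z\in\mathbb C:|z-s_\star(x)|\le\varrho_t(x)/2\}.$$

**Lemma 5.**

*(a) The function $\log g_t$ is concave. Both $\log g_t$ and $\log g_t'$ are $C/t$-Lipschitz. The functional $\int H_t(\mu)$ is geodesically convex.*

*(b) The functions $g_t$ and $g_{2t}$ are holomorphic near $D_t(x)$. On this disc,*
$$|g_t|+|g_t'|\le\Lambda\omega_t(x),\qquad|g_t-g_{2t}|\le Ct^{1+p}\omega_t(x).$$
*Also $|g_t(s_\star)-\mu_\star|\le Ct^{1+p}\omega_t$.*

*(c) We have $\int_\Omega\omega_t\le\Lambda$. If $\|s-s_\star\|_\infty\le t/2$, then $1/\Lambda\le\int_\Omega g_t'(s)\le\Lambda$.*

### 4.2 A descent lemma

Write $\Delta=\mathcal G_t-\min\mathcal G_t$. The next lemma turns geodesic convexity into estimates for mixtures, which can be computed without transport maps.

**Lemma 6.** *The minimizer $\mu^t$ is unique, $\mu^t=\Phi_t(\mu^t)$, and $\Delta(\nu)\ge\frac12W_2^2(\nu,\mu^t)$. Moreover:*

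*(a) For $\mu\in\mathcal P(\Omega)$, $W_2(\Phi_t(\mu),\mu^t)\le\|\Phi_t(\mu)-\mu\|_K$.*

*(b) For continuous $e$ with $\int_\Omega e=0$, $K[e]\ge-\big(1-\frac1{2\kappa}\big)\int_\Omega e^2/g_t'(s^t)$.*

*(c) (Descent.) If $\rho,\bar\rho\in\mathcal P(\Omega)$ and $\|\rho-\bar\rho\|_K\le\eta$, then*
$$\Delta\big((1-\tau)\bar\rho+\tau\Phi_t(\rho)\big)\le(1-\tau^2)\Delta(\bar\rho)+3\tau\eta^2.$$

**Proposition 7.** *We have $\|s^t-s_\star\|_\infty\le\Lambda t^{1+p}$. The pilot can be run at cost $\mathrm{poly}(\Lambda/t_1)$ so that, except with negligible probability,*
$$\|K(\mu_0-\mu_1)\|_\infty+|\hat c-c_{t_1}(\mu_1)|\le t_1^{1+p}.\tag{5}$$

We condition on a pilot satisfying (5). Since $t_1$ is small, Proposition 7 and Lemma 5(a) give, for $j\ge1$ and $u\in[0,1]$,
$$\|s_{j,u}-s_\star\|_\infty\le\Lambda t_j^{1+p}\le\frac{t_j}B,\qquad w_j\le\Big(1+\frac1{4\kappa}\Big)g'_{t_j}(s_j),\qquad\frac12\le\frac Q{Q_\star}\le2.\tag{6}$$

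### 4.3 Estimation of the increments

A procedure has *ideal inputs* if its calls to Value return exact $v$-estimates, its estimates $\hat Z$ have no defect, and its proposals have law exactly $q$.

**Lemma 8.** *Assume ideal inputs, and let $t=t_j$. For every $x\in\Omega$, let $F$ be holomorphic near $D_t(x)$ and bounded there by $M\omega_t(x)$. Let $\nu=\mathbb E_uF(s_{j,u})$, $\eta\in[e^{-\ell},1]$ and $A\ge1$. Run Measure with $N=\lceil\Lambda A/(\eta^2t)\rceil$ and an $(\eta Z/\Lambda)$-estimate $\hat Z$, and call its output $\hat\nu$.*

*(a) Almost surely $\|\hat\nu\|_1\le\Lambda M/t$. Also $\|\mathbb E\hat\nu-\nu\|_1\le\Lambda3^{-\ell}M$.*

*(b) For each fixed continuous $f$, with probability at least $1-e^{-A}$,*
$$\Big|\int f\,d(\hat\nu-\nu)\Big|+\|K(f(\hat\nu-\nu))\|_\infty\le\eta M\|f\|_\infty.$$

*(c) A tolerance $v<1$ is used at $x$ only if $v>t/(2B)$ and $|s_\star(x)|\le3Bv$.*

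**Lemma 9.** *The parameters of Increment can be chosen so that, with ideal inputs, Increment$(j,x)$ is a $\Lambda t_j^{1+p}$-estimate of $e_j(x)$ with negligible defect. With any inputs, its cost excluding recursive calls to Increment is at most $\mathrm{poly}(\Lambda/t_1)\,t_j^{-2}$.*

Thus inputs of accuracy about $t_j$ produce an output of accuracy about $t_j^{1+p}$. This gain makes the recursion subcritical.

**Proposition 10.** *There are choices $\Lambda_2=\Lambda$ and $t_1=1/\Lambda$ with the following properties. For $t_J/(2B)\le v\le1$, Value$(J,1,x,v)$ is a $v$-estimate of $s_J(x)$ with negligible defect. Its expected cost is at most*
$$\Lambda\big(t_J^{-(1-p)_+}v^{-1}+v^{-2}\big),$$
*and its cost exceeds $\Lambda t_J^{-2}$ with probability at most $e^{-\ell}$.*

### 4.4 Complexity bounds

**Theorem 11.** *Let $m>1$, assume A1–A3, and let $\varepsilon\in(0,1/2)$. The sampler returns a point of $\Omega$ whose law is within total variation distance $\varepsilon$ of $\mu_\star$. For a constant $C$ depending only on $m$, its expected cost is at most*
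$$C\big(d\kappa\log(1/\varepsilon)\big)^C\varepsilon^{-(m-2)_+/m},$$
*and its cost on every run is at most*
$$C\big(d\kappa\log(1/\varepsilon)\big)^C\varepsilon^{-2(m-1)/m}.$$

On $\mathcal P(\Omega)$ we have $W_2\le2R\sqrt{\mathrm{TV}}$, which gives the following.

**Corollary 12.** *Let $1<m\le2$ and assume A1–A3. One can sample from $\mu_\star$ with error $\varepsilon$, in total variation and in $W_2$, at an expected cost polynomial in $d$, $\kappa$ and $\log(1/\varepsilon)$.*

## 5 Lower bounds

In this section only queries are counted.

**Theorem 13.** *For every $m>1$ there are $C,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $d=\lceil3\log_2(1/\varepsilon)\rceil$, $\kappa=3$ and $K=0$. Consider a randomized algorithm that samples from $\mu_\star$ with total variation error $\varepsilon$, for every $V$ satisfying A1 and A3. Then, for some such $V$:*

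- *with positive probability, it makes at least $\varepsilon^{-2(m-1)/m}/(Cd^C)$ queries;*
- *in expectation, it makes at least $\varepsilon^{-(m-2)/m}/(Cd^C)$ queries.*

*For error $\varepsilon$ in $W_2$, the same holds with the exponents $\frac{4(m-1)}{3m-2}$ and $\frac{2(m-2)}{3m-2}$ in place of $\frac{2(m-1)}m$ and $\frac{m-2}m$.*

These instances satisfy the assumptions of [18]. So for $m>2$, no implementation of the JKO operator can turn the forward-backward scheme into a sampler with expected query cost $\mathrm{poly}(d,\log(1/\varepsilon))$.

## 6 Conclusion

For the smooth strongly convex energies (1), we determined the optimal dimension-independent exponents of $1/\varepsilon$ for sampling in total variation. A polylogarithmic expected cost, with polynomial dependence on the dimension, is possible exactly when $m\le2$.

The polynomial factors in our bounds are large, and we do not claim that the algorithm is practical. We have not determined the optimal exponents in $W_2$. The density constraint $m=\infty$ also remains open, because the gain $t_j^p$ in Lemma 9 disappears there.

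## Appendix

### A. Proof of Lemma 3

(a) Replace $Y$ by $y$ on the event $|Y-y|>r$. The resulting variable has a bias $b$ with $|b|\le\beta+\sigma\sqrt\delta$. Independently, with probability $|b|/(|b|+r)$, replace it by $y-r\operatorname{sign}b$. The result is an $r$-estimate.

(b) Take $A$ to be an integer and let $q_k\propto e^{kf/A}$ on $\Omega$. Then
$$Z=|\Omega|\prod_{k=0}^{A-1}\mathbb E_{q_k}e^{f/A},$$
and each integrand lies in $[1/e,e]$. Replace each expectation by an independent empirical mean of $n$ exact samples. The product $\hat Z$ is unbiased and at most $e^{2A}Z$. Hoeffding's inequality gives $\mathbb P(|\hat Z-Z|>\eta Z)\le2Ae^{-cn\eta^2/A^2}$. Apply (a) with $n=\mathrm{poly}(A\ell/\eta)$, and draw the samples by Theorem 2 with error $e^{-\ell}/(2An)$. ∎

### B. Proof of Lemma 4

Differentiating $\mathcal G$ along mixtures shows that $\mu_\star$ minimizes $\nu\mapsto\int(V+K\mu_\star)\,d\nu+\frac1m\int\nu^m$. Pointwise minimization, with a multiplier for the mass, gives (2).

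The function $-s_\star$ is 1-strongly convex and $2\kappa$-smooth. If $s_\star$ attains its maximum $h$ at $\bar x$, then
$$h-\kappa|x-\bar x|^2\le s_\star(x)\le h-\tfrac12|x-\bar x|^2.$$
If $h<1/8$, the support lies in a cube of side less than one and the density is less than one, which is impossible. If $h\ge\kappa d/2$, then $s_\star\ge h/2$ on a unit cube, so $h\le2$. Thus $1/8\le h\le2\kappa d$, and the support lies within distance $2\sqrt{\kappa d}$ of $\bar x$.

The function $V(x)+\frac12K(x,x)$ is 1-strongly convex. Its gradient has norm at most $2\kappa$ at $0$. Since $\nabla s_\star(\bar x)=0$, it has norm at most $2\kappa\sqrt{\kappa d}$ at $\bar x$. So $|\bar x|\le2\kappa+2\kappa\sqrt{\kappa d}$, and the support lies in $\Omega$. Also $|s_\star|\le\Lambda$ on $\Omega$.

Let $\mathrm{Vol}(a)=|\{s_\star\ge a\}|$. Concavity and a homothety centered at $\bar x$ give
$$\mathrm{Vol}(a)\le\Big(\frac{h-a}{h-a'}\Big)^d\mathrm{Vol}(a')\qquad(a<a'<h).$$
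With $r=1/(16d)$, it follows that
$$h^{-p}\le\mathrm{Vol}(0)\le2\,\mathrm{Vol}(r)\le2r^{-p},\qquad\mathrm{Vol}(-a)\le e^{8da}\,\mathrm{Vol}(0)\quad(a\ge0).$$
Therefore $\mathrm{Vol}(0)\le\int_\Omega Q_\star\le\int_0^\infty16d\,e^{-16da}\mathrm{Vol}(-a)\,da\le2\,\mathrm{Vol}(0)$.

For $a\le r$, the homothety bound gives $\mathrm{Vol}(-a)-\mathrm{Vol}(a)\le16da\,\mathrm{Vol}(-a)\le\Lambda a$. For $a>r$, the last claim follows from $\int Q_\star\le\Lambda$. ∎

### C. Proof of Lemma 5

Write $S(z)=\log(1+e^z)$ and $\varphi=S^p$, so that $g_t(s)=t^p\varphi(s/t)$.

(a) On $\mathbb R$ we have $S'\le S\le e^z$. The first inequality shows that $\log S$ is 1-Lipschitz. The second is equivalent to $SS''\le S'^2$. Since $\log S'$ is also 1-Lipschitz, the claims on $g_t$ follow. At $r=g_t(s)$, the pressure of $H_t$ is $P(r)=\int_{-\infty}^sg_t$. Log-concavity gives $P(r)\le g_t(s)^2/g_t'(s)=rP'(r)$, so Theorem 1 applies.

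(b) The domain $\mathbb C\setminus\{iy:|y|\ge\pi\}$ is star-shaped, and $1+e^z$ takes neither the value $0$ nor the value $1$ on it. So $S$ is holomorphic and nonzero there, and $\varphi$ is holomorphic.

Let $y=s_\star(x)/t$ and $|z-y|\le(|y|+1)/2$. This disc lies in the domain, because it meets the imaginary axis only when $|y|\le1$.

- For large positive $y$, we have $\operatorname{Re}z\ge y/3$ and $S(z)=z+\log(1+e^{-z})$. Hence $\varphi(z)=z^p(1+O(e^{-y/3}))$ and $\varphi'(z)=O(y^{p-1})$.
- For large negative $y$, we have $S(z)=e^z(1+o(1))$. Hence $|\varphi(z)|+|\varphi'(z)|=O(e^{-p|y|/3})$.

The same expansions hold at $z/2$ with the exponential rates halved. Using compactness for bounded $y$, we obtain
$$|\varphi(z)|+(1+|y|)|\varphi'(z)|\le C(1+y_+)^pe^{-cy_-},$$
$$|\varphi(z)-2^p\varphi(z/2)|+|\varphi(y)-y_+^p|\le\frac{Ce^{-c|y|}}{1+|y|}.$$
Rescale, and use $c/t\ge16d$ and $|s_\star|\le\Lambda$.

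(c) Decompose $\Omega$ according to the dyadic size of $|s_\star|$ between $t$ and $1$. By Lemma 4, each of the $O(\ell)$ pieces contributes at most $\Lambda$ to $\int\omega_t$. With (b), this gives both upper bounds. For the lower bound, $g_t'(s)\ge1/\Lambda$ on $\{s_\star\ge1/(16d)\}$, and this set has volume at least $1/\Lambda$. ∎

### D. Proof of Lemma 6

We drop $t$ from $\Phi_t$ and $\mathcal G_t$. Let $\mathcal L_\mu(\nu)=\int(V+K\mu)\,d\nu+\int H_t(\nu)$, whose minimizer is $\Phi(\mu)$. By Theorem 1 and Lemma 5(a), both $\mathcal L_\mu$ and $\mathcal G$ are 1-strongly geodesically convex on $\mathcal P(\Omega)$. In particular,
$$\mathcal D_\mu(\nu):=\mathcal L_\mu(\nu)-\mathcal L_\mu(\Phi(\mu))\ge\tfrac12W_2^2(\nu,\Phi(\mu)).$$
Expanding the quadratic term gives
$$\mathcal G(\nu)=\mathcal L_\mu(\nu)+\tfrac12K[\nu-\mu]-\tfrac12K[\mu].\tag{7}$$
Let $(X,X')$ and $(Y,Y')$ be independent optimal couplings of $\nu$ and $\mu$. Then
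$$|K[\nu-\mu]|=\big|\mathbb E[K(X,Y)-K(X',Y)-K(X,Y')+K(X',Y')]\big|\le\kappa W_2^2(\nu,\mu).\tag{8}$$

A minimizer $\mu^t$ exists by compactness and lower semicontinuity. Strong convexity gives uniqueness and $\Delta\ge\frac12W_2^2(\cdot,\mu^t)$. Applying (7) along mixtures shows that $\mu^t$ minimizes $\mathcal L_{\mu^t}$, so $\mu^t=\Phi(\mu^t)$.

(a) Let $\rho=\Phi(\mu)$, $\eta=\|\rho-\mu\|_K$ and $W=W_2(\rho,\mu^t)$. Let $(\nu_r)$ be the geodesic from $\rho$ to $\mu^t$. By (7) and (8),
$$\mathcal G(\nu_r)-\mathcal G(\rho)=\mathcal D_\mu(\nu_r)+\int K(\rho-\mu)\,d(\nu_r-\rho)+\tfrac12K[\nu_r-\rho]\ge-\eta rW-\tfrac\kappa2r^2W^2.$$
By strong convexity, the left side is at most $-\frac r2W^2-\frac{r(1-r)}2W^2$. Divide by $r$ and let $r\to0$.

(b) By (7) and (8), $\mathcal D_{\mu^t}(\nu)\le\Delta(\nu)+\frac\kappa2W_2^2(\nu,\mu^t)\le(1+\kappa)\Delta(\nu)$. Since $\Delta(\nu)=\mathcal D_{\mu^t}(\nu)+\frac12K[\nu-\mu^t]$, we get
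$$\tfrac12K[\nu-\mu^t]\ge-\tfrac\kappa{1+\kappa}\mathcal D_{\mu^t}(\nu).$$
The density $\mu^t$ is bounded below on $\Omega$, so we may take $\nu=\mu^t+re$ for small $r$. Since $H_t''(\mu^t)=1/g_t'(s^t)$, we have $\mathcal D_{\mu^t}(\nu)=\frac{r^2}2\int e^2/g_t'(s^t)+o(r^2)$. Let $r\to0$.

(c) We may assume $\Delta(\bar\rho)<\infty$. Let $G=\mathcal D_{\bar\rho}(\bar\rho)$. By (7) and (8), every $\nu$ satisfies
$$\mathcal G(\nu)-\mathcal G(\bar\rho)\ge-G-\tfrac\kappa2W_2^2(\nu,\bar\rho).$$
Take for $\nu$ the point at time $1/(1+\kappa)$ on the geodesic from $\bar\rho$ to $\mu^t$, and compare with strong convexity. The quadratic terms cancel, and $G\ge\Delta(\bar\rho)/(1+\kappa)\ge2\tau\Delta(\bar\rho)$.

Next let $E=\mathcal D_{\bar\rho}(\Phi(\rho))$. Since $\Phi(\rho)$ minimizes $\mathcal L_\rho$,
$$E\le\eta W_2(\Phi(\rho),\Phi(\bar\rho))\le\eta\sqrt{2E}.$$
So $E\le2\eta^2$ and $W_2^2(\Phi(\rho),\bar\rho)\le4G+8\eta^2$. By (7), (8) and the convexity of $\mathcal L_{\bar\rho}$ along mixtures, the step changes $\mathcal G$ by at most
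$$\tau(E-G)+\tfrac{\kappa\tau^2}2(4G+8\eta^2)\le-\tfrac\tau2G+3\tau\eta^2.\qquad∎$$

### E. Proof of Proposition 7

Monotonicity of $g_t$ gives
$$|c_t(\mu)-c_t(\mu')|\le\|K(\mu-\mu')\|_\infty.\tag{9}$$

*Smoothing error.* By Lemma 5, $\|g_t(s_\star)-\mu_\star\|_1\le\Lambda t^{1+p}$. Also, the map $\delta\mapsto\int g_t(s_\star+\delta)$ has derivative in $[1/\Lambda,\Lambda]$ for $|\delta|\le t/2$. As $t$ is small, it follows that $\Phi_t(\mu_\star)=g_t(s_\star+\delta)$ with $|\delta|\le\Lambda t^{1+p}$, and that $\|\Phi_t(\mu_\star)-\mu_\star\|_1\le\Lambda t^{1+p}$.

Lemma 6(a) gives $W_2(\Phi_t(\mu_\star),\mu^t)\le\Lambda t^{1+p}$. Hence $\|K(\mu^t-\mu_\star)\|_\infty\le\Lambda t^{1+p}$. By (9), $\|s^t-s_\star-\delta\|_\infty\le\Lambda t^{1+p}$.

*Pilot.* Let $t=t_1$, and let $\rho\in\mathcal P(\Omega)$ be finitely supported. We have $|c_t(\rho)|\le\Lambda$, because $s_+^p\le g_t(s)\le e^{ps/t}$ and $1\le|\Omega|\le(2R)^d$. For $|y|\le\Lambda$, the function $\log g_t(y-V-K\rho)$ is concave on $\Omega$. It is bounded by $\Lambda/t$ and is $\Lambda/t$-Lipschitz. Its derivative in $y$ lies in $[1/\Lambda,p/t]$.

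Bisection with Lemma 3(b) therefore finds $c_t(\rho)$ within any $\eta'>0$. Theorem 2 then samples $\Phi_t(\rho)$ with error $C\eta'/t$. Apply Hoeffding's inequality to $K(x,\cdot)$ and $\nabla_xK(x,\cdot)$, for $x$ in a net of $\Omega$. We obtain an empirical measure with $\|\hat\Phi_t(\rho)-\Phi_t(\rho)\|_K\le\eta$. This takes $\mathrm{poly}(\Lambda/(t\eta))$ evaluations of $V+K\rho$, and fails with probability at most $\mathrm{poly}(\Lambda/(t\eta))\,e^{-\ell}$.

Define $\bar\rho_0=\Phi_t(\delta_0)$ and $\bar\rho_{k+1}=(1-\tau)\bar\rho_k+\tau\Phi_t(\rho_k)$. If no failure occurs, then $\|\rho_k-\bar\rho_k\|_K\le\eta$ for all $k$. By (7), $\Delta(\bar\rho_0)\le\Lambda$. After $\lceil\tau^{-2}\log(\Lambda/\eta^2)\rceil$ steps, Lemma 6 gives $W_2(\bar\rho_k,\mu^t)\le\Lambda\eta$. Hence $\|K(\rho_k-\mu^t)\|_\infty\le\Lambda\eta$. Take $\eta=t^{1+p}/\Lambda$ and use (9). ∎

### F. Proof of Lemma 8

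Fix $x$ and $u$, and write $s=s_{j,u}(x)$ and $\varrho=\varrho_t(x)$.

If a tolerance $v<1$ is used, the search did not stop at $2v$. Then $2v>t/B$ and $|s|\le(2B+2)v$. With (6), this proves (c).

When the search stops, either $v\le t/B$ or $|s_\star(x)|\ge(B-1)v-t/B$. In both cases $v\le\varrho/19$, so $|a-s_\star(x)|\le\varrho/9$. The disc of center $a$ and radius $\varrho/3$ therefore lies in $D_t(x)$. Moreover, $|Y_i-a|\le2v\le\varrho/9$. Cauchy's estimates and the independence of the $Y_i$ give
$$|\hat F|\le\tfrac32M\omega_t(x),\qquad\big|\mathbb E[\hat F\mid a,v]-F(s)\big|\le3^{-\ell}M\omega_t(x).$$
Part (a) follows from (6), Lemma 4, Lemma 5(c) and the independence of $\hat Z$.

For (b), assume $M=\|f\|_\infty=1$. The weights $Z\hat F(X_k)/Q(X_k)$ are independent and bounded by $\Lambda/t$. Their absolute mean is at most $\Lambda$, so their second moment is at most $\Lambda/t$. Test against $f$, or against $K(x,\cdot)f$ for a fixed $x$. By Bernstein's inequality, a deviation of $\eta/8$ from the mean has probability at most $2e^{-Nt\eta^2/\Lambda}$.

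The tested quantity is $\Lambda/t$-Lipschitz in $x$. A union bound over a net of cardinality $(\Lambda/(t\eta))^d\le e^\Lambda$ makes the estimate uniform in $x$. The bias in (a) and the replacement of $Z$ by $\hat Z$ add at most $\eta/4$. ∎

### G. Proof of Lemma 9

We drop the index $j$ and set $\alpha=t^{1+p}$. By Lemma 5 and (6),
$$1/\Lambda\le w(\Omega)\le\Lambda,\qquad\|e\|_\infty+\|K\nu\|_\infty+|\nu(\Omega)|\le\Lambda\alpha.$$
For $j=1$, the bound on $\nu$ follows from $\nu=\mu_1-\mu_0-ew$ and (5).

*Step 1: stability.* Let $\Pi f=f-\int f\,dw/w(\Omega)$ and $\mathcal Af=\Pi K(fw)$. The linear part of $T$ is $-\mathcal A$, and $\|\mathcal Af\|_\infty\le\Lambda\|f\|_{L^2(w)}$.

On the mean-zero subspace of $L^2(w)$, the operator $\mathcal A$ is self-adjoint. By Lemma 6(b) and (6),
$$\langle\mathcal Af,f\rangle_{L^2(w)}=K[fw]\ge-\Big(1-\frac1{4\kappa}\Big)\|f\|_{L^2(w)}^2.$$
Choose $\gamma=1/\Lambda\le1/2$ such that $\gamma(1+\|\mathcal A\|)\le1$, and let $\mathcal M=(1-\gamma)I-\gamma\mathcal A$. On this subspace, $\mathcal M$ has norm at most $\theta=1-\gamma/(4\kappa)$. It multiplies the mean of any function by $1-\gamma$. Hence $\|\mathcal M^kf\|_{L^2(w)}\le\Lambda(1+k)\theta^k\|f\|_\infty$.

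Since $\|\mathcal Mf\|_\infty\le(1-\gamma)\|f\|_\infty+\Lambda\|f\|_{L^2(w)}$, the operator norms for $\|\cdot\|_\infty$ satisfy
$$\|\mathcal M^k\|\le\Lambda(1+k)^2\theta^k,\qquad\sum_k\|\mathcal M^k\|\le\Lambda.\tag{10}$$
Choose $n=\Lambda$ such that $\|\mathcal M^n\|\le3^{-\ell}$.

*Step 2: one random step.* We apply Lemma 8 with parameters $\eta=1/\Lambda$ and $A=\Lambda$, chosen in Step 3. For $w$ take $M=\Lambda$. For $\nu$ take $M=C\alpha$ if $j\ge2$. If $j=1$, take $M=\Lambda$ and accuracy $\eta\alpha$; this estimate is exactly unbiased and makes no call to Value.

By Lemma 3(a), the masses $y_i$ are $\Lambda\eta$-estimates of $w(\Omega)$ with negligible defect. Replace them by exact estimates. For small $\eta$, we then have $|\hat r-1/w(\Omega)|\le\Lambda\eta$. Summing a geometric series,
$$\mathbb E[\hat r\mid y_0]=\frac{1-(1-w(\Omega)/y_0)^{\ell+1}}{w(\Omega)}=\frac{1+O(3^{-\ell})}{w(\Omega)}.$$

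Fix $f$. The factors $\hat r$, $\hat h$ and $\hat w'$ are independent, so Lemma 8(a) gives
$$\|\mathbb E\hat Tf-Tf\|_\infty\le\Lambda3^{-\ell}(\|f\|_\infty+\alpha).\tag{11}$$
Apply Lemma 8(b) to $\hat w$ and $\hat\nu$, and then to $\hat w'$ conditionally on $\hat h$. With probability at least $1-3e^{-A}$,
$$\|\hat Tf-Tf\|_\infty\le\Lambda\eta(\|f\|_\infty+\alpha).\tag{12}$$
In (11) and (12), $\Lambda$ does not depend on $\eta$ or $A$.

*Step 3: iteration.* With $\xi_k=\hat Tf_k-Tf_k$,
$$f_k-e=-\mathcal M^ke+\gamma\sum_{i<k}\mathcal M^{k-1-i}\xi_i.\tag{13}$$
Choose $\eta=1/\Lambda$ small enough. By (10), (12) and induction, $\max_{k\le n}\|f_k\|_\infty\le\Lambda\alpha$ with probability at least $1-3ne^{-A}$.

Lemma 8(a) and $t\ge e^{-\ell}$ also give an almost sure bound $\|f_k\|_\infty\le e^\Lambda\alpha$, with $\Lambda$ independent of $A$. Choose $A=\Lambda$ large enough that $e^\Lambda(3ne^{-A})^{1/2}\le e^{-\ell}$. Then $\mathbb E\|f_k\|_\infty\le\Lambda\alpha$. Taking expectations in (13) and using (11) gives $\|\mathbb Ef_n-e\|_\infty\le\Lambda3^{-\ell}\alpha$. By Lemma 3(a), $f_n(x)$ is a $\Lambda\alpha$-estimate of $e(x)$ with negligible defect.

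*Step 4: quotas and cost.* Taylor is called at no more than $\Lambda/t$ independent points of law $q$. By Lemmas 8(c) and 4, each uses tolerance $v$ with probability at most $\Lambda v$, and then at most $\ell+1$ times. Since $v>t/(2B)$, Chernoff's bound shows that quotas $\Lambda v/t$ are exceeded with negligible probability.

Each $f_k$ is a constant plus $K$ applied to a measure with at most $\Lambda/t$ atoms, and it is evaluated at no more than $\Lambda/t$ points. This costs $\Lambda t^{-2}$. For $j=1$, these counts are $\mathrm{poly}(\Lambda/t_1)$ instead. Each evaluation of $s_0$, each proposal and each $\hat Z$ costs $\mathrm{poly}(\Lambda/t_1)$. Taylor coefficients cost $\mathrm{poly}(\ell)$ by power series arithmetic. Drawing a Poisson variable $N_i$ costs $O(1+N_i)$, and we charge the second term to the recursive calls. ∎

### H. Proof of Proposition 10

*Value with exact increments.* Suppose that each Increment$(i,x)$ is an exact estimate as in Lemma 9. It is then bounded by $\Lambda_1t_i^{1+p}$, for some $\Lambda_1=\Lambda\ge1$. Set $\Lambda_2=10\ell^2\Lambda_1^2$.

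The output of Value has mean $s_{j,u}(x)$. Its random part is a compound Poisson variable with jumps at most $v/(10\ell^2)$ and variance at most $v^2/(10\ell)$. By Bernstein's inequality, it deviates by more than $v$ with probability at most $2e^{-3\ell}$. By Lemma 3(a), it is a $v$-estimate with negligible defect.

*The tree of calls.* The means $\lambda_i(v)$ do not depend on $x$ or $u$. We may thus draw in advance the Poisson variables for all calls permitted by the quotas. The calls to Increment then form a subtree of a multitype branching process. In this process, a node of type $j$ has independent Poisson numbers of children of types $i\le j$, with means
$$b_{ji}\le\sum_v\frac{\Lambda v}{t_j}\lambda_i(v)\le\Lambda\left(\frac{t_i^{1+p}}{t_j}+\frac{t_i^{2+2p}}{t_j^2}\right).$$
The sum runs over dyadic $v\in[t_j/(2B),1]$. Since $t_j\le t_i$,
$$\sum_{i\le j}b_{ji}t_i^{-2}\le\Lambda t_j^{-2}\sum_{i\le j}(t_i^p+t_i^{2p})\le\Lambda t_1^p\,t_j^{-2}\le\tfrac14t_j^{-2}.\tag{14}$$
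The last inequality is our final requirement on $t_1$. We now fix $t_1=1/\Lambda$. By Lemma 9, a node of type $j$ then has its own cost at most $\Lambda_0t_j^{-2}$, with $\Lambda_0=\Lambda$.

*Cost.* Let $\mathcal C_j$ be the sum of these cost bounds over a tree with root of type $j$. Let $\vartheta=t_J^2/(2\Lambda_0)$. We claim that
$$\log\mathbb Ee^{\vartheta\mathcal C_j}\le t_J^2/t_j^2.$$
Suppose that this holds for trees truncated at depth $k$. At depth $k+1$, the left side is at most
$$\frac{t_J^2}{2t_j^2}+\sum_ib_{ji}\big(e^{t_J^2/t_i^2}-1\big)\le\frac{t_J^2}{2t_j^2}+2t_J^2\sum_ib_{ji}t_i^{-2}\le\frac{t_J^2}{t_j^2}.$$
The claim follows by induction and monotone convergence. In particular the tree is almost surely finite, and $\mathbb E\mathcal C_j\le2\Lambda_0t_j^{-2}$ by Jensen's inequality.

For the call Value$(J,1,x,v)$, we have
$$\sum_i\lambda_i(v)t_i^{-2}\le\Lambda\big(t_J^{-(1-p)_+}v^{-1}+v^{-2}\big)\le\Lambda t_J^{-2}.$$
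The first inequality gives the expected cost. By the second, its cost $\mathcal C$ satisfies $\log\mathbb Ee^{\vartheta\mathcal C}\le\Lambda$. Markov's inequality gives the tail bound.

*Defect.* Consider the variant of Increment in which calls at recursion depth $k$ return the true value $e_i(x)$. Let $\zeta_j^{(k)}$ bound its defect, uniformly in $x$, with $\zeta_j^{(0)}=0$. Apply the replacement principle first to its children, and then to its calls to Value, its proposals and its estimates $\hat Z$. By Lemma 9, we may take
$$\zeta_j^{(k+1)}=\zeta+\sum_ib_{ji}\zeta_i^{(k)},$$
where $\zeta$ is negligible and independent of $k$. By (14), $\zeta_j^{(k)}\le2\zeta t_j^{-2}$ for all $k$.

Again by (14), the actual recursion reaches depth $k$ with probability at most $4^{-k}t_j^{-2}$. Taking $k=\ell$ shows that Increment has negligible defect. One more application of the replacement principle gives the claim for Value. ∎

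### I. Proof of Theorem 11

We may assume that $\varepsilon$ is small. Write $t=t_J$ and $s=s_J$.

*Accuracy.* First consider one trial with ideal inputs. If the search ends with $a\ge Bv$, then $s(X)>0$. Hence $s_0(X)\ge-t_1$ by (6), and $Q(X)\ge1/2$. Moreover, $|Y_i-a|\le2a/B$ and
$$\sum_{k\ge1}\Big|\binom pk\Big|(2/B)^k\le(1-2/B)^{-p}-1\le\tfrac15.$$
So $0\le\hat F\le2a^p$, and the conditional mean of $\hat F$ is $s(X)^p(1+O(3^{-\ell}))$. Since $a\le2\kappa d+2$, the ratio $\hat F/(\Gamma Q(X))$ lies in $[0,1]$.

If a tolerance $v<1$ is reached, the final value of $a$ is at most $3Bv$. The ratio is then at most $4(3Bv)^p$, so early rejection does not change the outcome.

The trial therefore returns a point according to the subprobability density
$$\frac{\chi\,s_+^p}{\Gamma Z}\big(1+O(3^{-\ell})\big),$$
where $\chi(x)\in[0,1]$ is the probability that the full search at $x$ ends with $a\ge Bv$. If $s(x)\ge2t$, both stopping rules force $a\ge Bv$, so $\chi(x)=1$.

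We compare $\chi s_+^p$ with $\mu_\star$ on three regions, using (6).

- Where $s_\star<-3t$, both vanish.
- Where $|s_\star|\le3t$, both are at most $(4t)^p$. This region has volume at most $\Lambda t$ by Lemma 4.
- Where $s_\star>3t$, they differ by at most $Cs_\star^{p-1}\|s-s_\star\|_\infty\le\Lambda t^{1+p}\omega_t$.

Thus $\|\chi s_+^p-\mu_\star\|_1\le\Lambda t^{1+p}$. Let $J$ be the first index for which this bound is at most $\varepsilon/4$. Then $t\ge\varepsilon^{1/(1+p)}/\Lambda$.

Each trial succeeds with probability at least $1/\Lambda$, so $\Lambda$ trials all fail with probability at most $e^{-\ell}$. Pilot failure, non-ideal inputs and reaching the cost limit have negligible probability, by Propositions 7 and 10 and the replacement principle. The total variation error is therefore at most $\varepsilon$.

*Cost.* The cost limit gives the bound $\Lambda t^{-2}\le\Lambda\varepsilon^{-2/(1+p)}$ on every run. It also makes the contribution of pilot failure to the expected cost negligible.

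With ideal inputs, a tolerance $v<1$ is used only if $|s_\star(X)|\le3Bv$ and $U\le4(3Bv)^p$. By Lemma 4, this has probability at most $\Lambda v^{1+p}$. The actual probability is larger by at most a negligible amount. By Proposition 10, the expected cost is at most
$$\Lambda+\Lambda\sum_vv^{1+p}\big(t^{-(1-p)_+}v^{-1}+v^{-2}\big)\le\Lambda t^{-(1-p)_+},$$
where $v$ runs over dyadic numbers in $[t/(2B),1]$. Finally,
$$\frac{1-p}{1+p}=\frac{m-2}m,\qquad\frac2{1+p}=\frac{2(m-1)}m.\qquad∎$$

### J. Proof of Theorem 13

Here $\Lambda$ denotes quantities $Cd^C$.

*Instances.* Fix a smooth even function $\psi:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $(-1,1)$. Let
$$b(x)=d^{-6}\prod_{i=1}^d\psi(d^2x_i).$$
Then $\|\nabla^2b\|\le C/d\le1$. Let $\sigma$ assign a bit to each of the $2^d$ orthants, and set $V_\sigma(x)=|x|^2+\sigma(x)b(x)$. This function satisfies A1 and A3 with $\kappa=3$, and a query reveals at most one bit.

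Let $Z_0(a)=\int(a-|x|^2)_+^p$ and $Z_1(a)=\int(a-|x|^2-b)_+^p$, and put $Z_y=(1-y)Z_0+yZ_1$. Let $y$ be the fraction of bits equal to one. By symmetry, the minimizer is
$$\mu_\sigma=(a(y)-V_\sigma)_+^p,\qquad\text{where }Z_y(a(y))=1.$$
The function $a(y)$ is nondecreasing, and it lies in $[1/8,6d]$ by Lemma 4.

*The support depends on $y$.* Fix $y$ and $a=a(y)$. Under the probability density proportional to $(a-|x|^2)_+^p$, each coordinate has density proportional to $(a-x_i^2)_+^{p+(d-1)/2}$. This marginal density is at most $C\sqrt d$. So the set $\{\min_i|x_i|\ge d^{-2}\}$ has probability at least $1/2$. On this set $b=d^{-6}$, and
$$(a-|x|^2-b)_+^p\le(1-d^{-6}/a)^p(a-|x|^2)_+^p.$$
As $Z_0(a)\ge1$, we obtain $Z_0(a)-Z_1(a)\ge1/\Lambda$.

The potentials are convex and vanish at $0$. A dilation therefore gives $Z_{y'}(a')\le(a'/a)^{d+p}Z_{y'}(a)$ for $a'\ge a$. With $y'=y+\delta$ and $a'=a(y')$, this reads $1\le(a'/a)^{d+p}(1-\delta/\Lambda)$. Hence
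$$a(y+\delta)-a(y)\ge\delta/\Lambda.\tag{15}$$

*A test function.* Let $\delta\ge\varepsilon$ be small. Call $\sigma$ *low* if $y\le\frac12+\delta$, and *high* if $y\ge\frac12+2\delta$. Let $a_0=a(\frac12+\delta)$. By (15), there is $t=\delta/\Lambda\le1/(32d)$ such that $a(y)\ge a_0+3t$ for high $\sigma$. Define
$$f_\sigma=\min\{1,(V_\sigma-a_0)_+/t\}.$$
This function is $\Lambda/\delta$-Lipschitz. For low $\sigma$, it vanishes $\mu_\sigma$-almost everywhere.

For high $\sigma$, let $s=a(y)-V_\sigma$. Then $f_\sigma=1$ on $\{s\le2t\}$. The set $\{s\ge2t\}$ has volume at least $1/\Lambda$ by Lemma 4, and lies in the ball of radius $\sqrt{6d}$. Since $|\nabla V_\sigma(x)|\le3|x|$, its dilation by the factor $1+t/(36d)$ lies in $\{s\ge t\}$. So $\{t\le s<2t\}$ has volume at least $t/\Lambda$, and
$$\int f_\sigma^2\,d\mu_\sigma\ge\beta:=\delta^{1+p}/\Lambda.$$

We now choose $\delta$.

- In total variation, take $\delta=(\Lambda\varepsilon)^{1/(1+p)}$, so that $\varepsilon\le\beta/100$.
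- In $W_2$, take $\delta=(\Lambda\varepsilon)^{2/(3+p)}$, so that $\mathrm{Lip}(f_\sigma)\,\varepsilon\le\sqrt\beta/10$. The $L^2$ norms of $f_\sigma$ under the output law and under $\mu_\sigma$ then differ by at most $\sqrt\beta/10$.

In both cases $\delta\ge\varepsilon$, and $\delta\to0$ as $\varepsilon\to0$. The output $X$ satisfies $\mathbb Ef_\sigma(X)^2\le\beta/100$ for low $\sigma$, and $\mathbb Ef_\sigma(X)^2\ge0.81\beta$ for high $\sigma$.

*Change of measure.* Let the bits be independent, with mean $\frac12$ under $\mathbb P_0$ and $\frac12+3\delta$ under $\mathbb P_1$. By Hoeffding's inequality, $\sigma$ is low under $\mathbb P_0$ and high under $\mathbb P_1$, except with probability $e^{-2\delta^22^d}\le e^{-2/\varepsilon}\le\beta/100$. Thus $Y=f_\sigma(X)^2\in[0,1]$ satisfies
$$\mathbb E_0Y\le\beta/50,\qquad\mathbb E_1Y\ge0.8\beta.$$

Let $T$ be the number of queries made by the algorithm. Append one query at $X$, which determines $Y$. In the order in which they are first revealed, the bits form an independent sequence under each prior. Extend this sequence by independent bits of the same law. For every $n$, the variable $Y\mathbf 1_{\{T<n\}}$ is a function of the algorithm's random seed and the first $n$ terms.

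The likelihood ratio $\mathcal R$ of these $n$ terms satisfies $\log\mathcal R\le6\delta S_n$. Here $S_n$ is a sum of $n$ independent signs, each of mean $6\delta$ under $\mathbb P_1$. Take
$$n=\Big\lfloor\frac1{500\,\delta^2\log(10/\beta)}\Big\rfloor.$$
Hoeffding's inequality gives $\mathbb P_1(\mathcal R>2)\le\beta/10$. Therefore
$$0.8\beta\le\mathbb E_1Y\le2\,\mathbb E_0Y+\beta/10+\mathbb P_1(T\ge n),$$
and $\mathbb P_1(T\ge n)\ge\beta/2$.

For some $\sigma$, the algorithm thus makes at least $n\ge\delta^{-2}/\Lambda$ queries with probability at least $\beta/2$. Its expected number of queries on this instance is at least $n\beta/2\ge\delta^{p-1}/\Lambda$. Substituting the two values of $\delta$ and $p=1/(m-1)$ gives the four exponents. ∎
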